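# Identifying Causal Relations beyond Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

With hidden confounders, the conditional independencies of a distribution determine a partial ancestral graph (PAG). A variable is only a possible cause of a target when the models represented by the PAG disagree about it. We show that the distribution itself can settle such a disagreement under the Markov and faithfulness assumptions alone, and we determine exactly how far it can go.

We attach to each causal structure a set of edges, its signature. A distribution explained by one structure can also be explained with the causal relations of any Markov equivalent structure whose signature is a subset of the first. Conversely, for every signature there is a strictly positive distribution that excludes all the remaining structures at once. This gives a necessary and sufficient graphical condition for a causal claim to be inferable from some distribution with a given PAG.

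The PAG exhausts the identifiable causal relations for up to four observed variables, but not for five. In one family of models the PAG shows no definite cause, while the distribution identifies a fraction of the true causal relations tending to one.

## 1 Introduction

Many decisions depend on whether one variable influences another, and often the only evidence is observational. An engineer tracing a fault, for example, sees which alarms occur together, but may not see the shared components that set off several at once. It is therefore important to know which causal relations an observational distribution determines.

Call $X$ a *cause* of $Y$ if the underlying directed acyclic graph (DAG) has a directed path from $X$ to $Y$. Fang et al. (2022) call $X$ a *definite cause*, a *definite non-cause* or a *possible cause* of $Y$ according to whether this holds in all, none or only some of the Markov equivalent DAGs. They give complete criteria for the three types when no variable is hidden. In that setting equivalent DAGs generate the same distributions, so the classification cannot be improved without further assumptions. They leave hidden variables to future work.

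The established way to admit hidden variables is to learn a PAG with the FCI algorithm (Spirtes et al., 2000) and read causal relations from it. Zhang (2008) proved that FCI, with additional rules, is complete. That theorem concerns conditional independencies. With hidden variables, equivalent DAGs can generate different distributions, so it does not tell us whether a possible cause is truly undecidable. To decide one, the distribution must exclude every equivalent DAG on one side of the question, whatever its hidden variables are.

In this paper, we characterize what the whole distribution can decide. We allow arbitrary hidden confounding, exclude cycles and selection bias, and impose no parametric form. The answer is expressed by one graphical object, the *signature* of a structure. It consists of the unconfounded edges whose ends are connected by bidirected edges of the PAG.

Section 2 fixes the setting and discusses earlier work. Section 3 states the main result, Theorem 1. Section 4 derives local criteria, shows that the gain over the PAG can be almost total, and gives an explicit inequality that proves causation among five binary variables. Section 5 concludes. Graph terminology and all proofs are in Appendices A and B.

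## 2 Preliminaries and Related Work

### 2.1 Causal Models with Hidden Variables

A *structure* $D$ consists of a DAG on a finite set $V$ of observed variables, together with finitely many latent roots whose children lie in $V$. Every vertex has a private latent parent. We write $a\leftrightarrow b$ if $a$ and $b$ have a common latent parent.

The structure *generates* a distribution $P$ if $P$ is the law of a vector $O=(O_v)_{v\in V}$ given by
$$O_v=g_v\big(O_{pa(v)},\ \text{the latent parents of } v\big),$$
with independent latents and measurable functions $g_v$. Variables take values in arbitrary standard Borel spaces. Every DAG with hidden variables reduces to this form without changing its distributions, d-separations or causal relations over $V$ (Evans, 2016).

**Definition 1 (Explanation).** A structure $D$ *explains* $P$ if it generates $P$ and every conditional independence of $P$ is a d-separation in $D$.

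These are the Markov and faithfulness assumptions used by FCI. Structures with the same d-separations over $V$ are *Markov equivalent*. All explanations of $P$ lie in one equivalence class, which we denote by $\mathcal C$.

Two vertices are *adjacent* if no set of observed variables d-separates them. The *maximal ancestral graph* (MAG) of $D$ joins each adjacent pair, by $a\to b$ if $a$ is a cause of $b$ and by $a\leftrightarrow b$ if neither causes the other. With one latent for each bidirected edge, the MAG is itself a member of $\mathcal C$ with the causal relations of $D$ (Richardson and Spirtes, 2002). Within $\mathcal C$, the MAG and the causal relations determine each other.

The PAG keeps the edge marks common to all these MAGs and replaces the others by circles. Definite and possible causes are defined with respect to $\mathcal C$.

**Definition 2 (Certified Cause).** Let $P$ have an explanation. Then $X$ is a *certified cause* of $Y$ under $P$ if it is a cause of $Y$ in every explanation of $P$. It is a *certified non-cause* if it is a cause in none.

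### 2.2 Related Work

Criteria for reading causal relations from a PAG were developed by Zhang (2006), Roumpelaki et al. (2016) and Mooij and Claassen (2020). Li et al. (2025) gave local criteria in the manner of Fang et al. (2022). All of them concern relations that hold throughout $\mathcal C$.

Hidden variables impose constraints other than independence (Bell, 1964; Verma and Pearl, 1990; Pearl, 1995), and Wood and Spekkens (2015) stressed that discovery algorithms ignore them. Finkelstein et al. (2021) and Sachs et al. (2026) exhibit pairs of equivalent structures that inequalities distinguish. The closest general study is by Ansanelli et al. (2025). They order structures by the distributions they generate, completely for three observed variables and partly for four. These works compare individual structures. To our knowledge, it has not been determined which causal relations can be established against all competing structures.

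Our proofs use several known ideas:

- Resampling a latent from its posterior, and letting a vertex recompute its parent, underlie the rules of Evans (2016) and Henson et al. (2014).
- Making an observed variable reveal a latent is a device of Fritz (2012).
- Recombining independent copies of latents is the basis of inflation (Wolfe et al., 2019).
- Factorization over districts is due to Tian and Pearl (2002).
- Buckets and bidirected components of a PAG are used by Jaber et al. (2018). The clean edges below are a variant of the directed edges of an inducing path graph (Spirtes et al., 2000).

## 3 A Graphical Characterization of Certified Causal Relations

### 3.1 Clean Edges and Signatures

Write $a\preceq b$ if $b$ can be reached from $a$ by zero or more directed edges, each taken from some member of $\mathcal C$. Equivalently, the PAG has a *possibly directed* path from $a$ to $b$, that is, one with no arrowhead pointing back towards $a$. Let $cl(S)$ be the set of vertices $a$ with $a\preceq s$ for some $s\in S$.

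Two vertices are *locked* if they are adjacent and incomparable under $\preceq$. If a PAG has a possibly directed path from $a$ to $b$, no edge between them has an arrowhead at $a$ (Maathuis and Colombo, 2015, Lemma 7.5). The locked pairs are therefore exactly the bidirected edges of the PAG. A *component* is a connected component of the graph of locked pairs.

**Definition 3 (Signature).** Let $D\in\mathcal C$. Distinct vertices $a,b$ are *linked* in $D$ if a path of bidirected edges of $D$ joins them inside $cl(a,b)$. An ordered pair $(a,b)$ is a *clean edge* of $D$ if $a$ and $b$ are adjacent, $a$ is a cause of $b$, and they are not linked. The *signature* $T(D)$ is the set of clean edges with both ends in one component.

The *saturation* $\bar D$ adds to $D$ the missing edges of its MAG, and an edge $a\leftrightarrow b$ for each linked pair that lacks one. It belongs to $\mathcal C$ and has the same MAG and signature as $D$ (Lemma 1).

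### 3.2 What a Distribution Can Exclude

A clean edge asserts that some confounding is absent. The main theorem says that the assertions in the signature are exactly the ones that data can refute, and that they can be refuted simultaneously.

**Theorem 1.** *Let $\mathcal C$ be a Markov equivalence class and $D\in\mathcal C$.*

*(a) Suppose that $D$ explains $P$, and that $D'\in\mathcal C$ satisfies $T(D')\subseteq T(D)$. Then $P$ has an explanation with the same MAG and signature as $D'$.*

*(b) The saturation $\bar D$ explains a strictly positive distribution $P$ on a finite state space with the following property. No $D'\in\mathcal C$ with $T(D')\not\subseteq T(D)$ generates $P$, or any distribution on that space sufficiently close to $P$.*

For (a), we remove all confounding between components, and then let each vertex recompute the inputs it may no longer read. For (b), we build rarely triggered tests into the distribution. A switch occasionally forces a vertex to reveal a bit that it shares with a witness. Markov equivalence guarantees that the witness cannot see the switch in the competing structure either. Because the tests are rare, they do not interfere with one another.

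We use the following notation:

- $\mathcal R(D)$ is the set of MAGs of the structures $D'\in\mathcal C$ with $T(D')\subseteq T(D)$.
- $\mathcal M(P)$ is the set of MAGs of the explanations of $P$.
- $\mathcal P(D)$ is the set of distributions explained by some structure with the MAG and signature of $D$.

**Corollary 1.** *Let $D,D'\in\mathcal C$.*

*(i) $\mathcal P(D)\subseteq\mathcal P(D')$ if and only if $T(D')\subseteq T(D)$.*

*(ii) $\mathcal M(P)$ is the union of the sets $\mathcal R(E)$ over the explanations $E$ of $P$. Every $\mathcal R(D)$ equals $\mathcal M(P)$ for some $P$.*

*(iii) Some distribution explained in $\mathcal C$ makes $X$ a certified cause of $Y$ if and only if, for some $E\in\mathcal C$, $X$ is a cause of $Y$ throughout $\mathcal R(E)$. The same holds for non-causes and for any Boolean combination of causal relations.*

Given the PAG and $T(D)$, membership in $\mathcal R(D)$ can be checked in polynomial time.

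**Proposition 1.** *Let $M$ be a MAG in $\mathcal C$. For each edge $a\to b$ of $M$ that lies within a component and has $(a,b)\notin T(D)$, add a latent parent of $a$ and $b$. Then $M\in\mathcal R(D)$ if and only if this creates no new adjacency.*

## 4 Local Criteria and an Explicit Test

We first give conditions under which nothing can be added to the PAG.

**Theorem 2.** *Suppose that the PAG has no triangle with exactly two bidirected edges, or that $|V|\le4$. Then $\mathcal M(P)$ contains every MAG in $\mathcal C$, for every $P$ explained in $\mathcal C$. In particular, the certified causes and non-causes are the definite ones.*

Next we give a condition under which a cause can be certified.

**Theorem 3.** *Suppose that the PAG has an edge between $X$ and $F$ with a circle at $X$, and that $X$ and $F$ lie in one component. Let $(F,X,\dots,Y)$ be a path that is possibly directed from $X$ to $Y$, and on which vertices two steps apart are non-adjacent. Then $X$ is a certified cause of $Y$ under some strictly positive distribution explained in $\mathcal C$.*

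An implicit cause in the sense of Fang et al. (2022) needs two non-adjacent neighbours that both lead to the target. In Theorem 3 only one of them has to. The distribution rules out the orientation in which $X$ influences only the other.

**Example 1.** For $n\ge3$, let $D_n$ have the vertices $K,C,X_1,\dots,X_n$ and the edges
$$X_1\to X_2\to\dots\to X_n,\qquad K\to X_i,\qquad X_i\leftrightarrow C\qquad(1\le i\le n),$$
with a separate latent for each bidirected edge. This structure has $\binom{n+1}2$ causal relations.

**Proposition 2.** *In the class of $D_n$, no variable is a definite cause of another. However, $D_n$ explains a strictly positive distribution under which $X_i$ is a certified cause of $X_j$ for all $2\le i<j\le n$. The same holds for every sufficiently close distribution that $D_n$ explains.*

Thus $\binom{n-1}2$ of the $\binom{n+1}2$ relations are certified, and none is definite. The case $n=3$ shows that the bound of four variables in Theorem 2 is sharp. In that case a single inequality suffices.

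**Proposition 3.** *Let $P$ be a strictly positive distribution of binary variables that is explained in the class of $D_3$. Suppose that*
$$\sum_{x}P(X_2=x\mid K=0)\,\big|\mathrm{Cov}(X_1,C\mid X_2=x,K=0)\big|\;>\;P(X_2\ne C\mid K=1).\tag{1}$$
*Then in every explanation $X_2$ is a cause of $X_3$, and*
$$P(x_3\mid do(x_2))=\sum_kP(x_3\mid x_2,k)P(k).$$

**Example 2.** Let $K$, $X_1$ and $C$ be independent fair bits, and let $N$ be an independent Bernoulli$(p)$ bit with $p\le1/2$. Set $X_2=C\oplus N$ when $K=1$, and $X_2=C\oplus X_1\oplus N$ when $K=0$. Let $X_3$ be a noisy copy of $X_2$. The structure $D_3$ generates this distribution, with the value of $C$ stored in the latent of $X_2\leftrightarrow C$.

The two sides of (1) are $(1-2p)/4$ and $p$. So (1) holds for $p<1/6$. Almost every small perturbation of the parameters makes the distribution faithful and preserves (1). The causal effect is then identified, although the PAG has a circle at both ends of the edge between $X_2$ and $X_3$.

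## 5 Concluding Remarks

With hidden confounders, Markov equivalence is not the limit of nonparametric causal discovery. The signature describes the true limit, for any number of variables and with every constraint on the distribution taken into account.

Several questions remain. Theorem 1(b) attains every signature, but does so with a saturated structure. We have not shown that each unsaturated structure attains its own. The construction may need large state spaces and rare events, so practical use calls for more inequalities like (1). Corollary 1(iii) is a finite graphical criterion, but we do not know its computational complexity. Cycles, selection bias and stronger forms of faithfulness are not covered.

## Appendix A. Graph Terminology

Let $an_D(S)$ consist of $S$ and its observed ancestors. A set $Z\subseteq V$ is *ancestral* if $an_D(Z)=Z$. It is *closed* if $cl(Z)=Z$, that is, if it is ancestral in every member of $\mathcal C$. A *bucket* is an equivalence class of the preorder $\preceq$. The symbol $*\!\!\to$ stands for $\to$ or $\leftrightarrow$.

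For ancestral $Z$ and $a\in Z$, the *district* $dis_D(a,Z)$ consists of $a$ and the vertices joined to it by bidirected paths inside $Z$. The *block* $blk_D(a,Z)$ is this district together with its observed parents. Both grow with $Z$. A vertex that is *childless in $Z$*, meaning that it has no child in $Z$, belongs only to its own block.

A *collider path* is a path on which both edges at each interior vertex point into that vertex. Two vertices share a block of $Z$ exactly when a collider path inside $Z$ joins them.

We use four known facts.

**F1** (Richardson, 2003). Disjoint sets $S_1,S_2$ are d-separated by $S_3$ if and only if $S_3$ separates them in the undirected graph on $Z=an_D(S_1\cup S_2\cup S_3)$ that joins vertices sharing a block of $Z$. In particular, $u,v$ are adjacent if and only if they share a block of $an_D(u,v)$.

**F2** (Spirtes and Richardson, 1997; see Ali et al., 2009). Two structures are Markov equivalent if they have the same adjacencies and each non-adjacent pair has a separating set common to both. Indeed, equivalence is decided by adjacencies and by colliders on unshielded triples and discriminating paths. Each such collider can be read from any one separating set of the endpoints.

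**F3** (Zhao et al., 2005). Suppose that a collider path in a MAG has non-adjacent endpoints, and that no proper subsequence is a collider path between them. Then it is a collider path in every Markov equivalent MAG.

**F4** (Meek, 1995). For a DAG whose variables have finite state spaces of size at least two, almost every choice of conditional probability tables is faithful.

## Appendix B. Detailed Proofs

We begin with two lemmas used throughout.

**Lemma 1.** *Let $D\in\mathcal C$.*

*(i) Distinct vertices $u,v$ are adjacent if and only if they share a block of $cl(u,v)$ in $D$.*

*(ii) A structure $D^+$ containing $D$ belongs to $\mathcal C$ if it has no new adjacency. This holds if every closed set is ancestral in $D^+$ and has the same blocks as in $D$.*

*(iii) For adjacent $a,b$, exactly one of the following holds: they are linked, $(a,b)$ is clean, or $(b,a)$ is clean. In particular, locked pairs are linked. If $(a,b)$ is not clean, then $b\in blk_D(a,cl(a,b))$.*

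*(iv) If $a$ is locked with $c$, so is every vertex in the bucket of $a$.*

*(v) Let $p,q$ be distinct, non-adjacent and both adjacent to $w$, with $w\preceq q$. Then $(w,p)$ or $(w,q)$ is clean.*

*(vi) The saturation $\bar D$ belongs to $\mathcal C$. It has the same causal relations as $D$, and the same districts and blocks on closed sets.*

*Proof.* (i) Adjacent vertices share a block of $an_D(u,v)$, hence of $cl(u,v)$. If $u,v$ are not adjacent, choose $Z\ni u,v$ such that $Z\setminus\{u,v\}$ separates them. By F1, $an_E(Z)$ has the same property for every $E\in\mathcal C$. Iterating, we find that $cl(Z)$ has it. So $u,v$ share no block of $cl(Z)$, nor of its subset $cl(u,v)$.

(ii) A separating set in $D^+$ also separates in $D$, so F2 applies. The second statement follows from (i) and F1.

(iii) If $a\notin an_D(b)$, then $a$ is childless in $an_D(a,b)$, so $b$ lies in the block of $a$. If also $b\notin an_D(a)$, then $b$ lies in the district of $a$. The claims follow.

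(iv) By induction along a chain of edges inside the bucket, it suffices to treat a vertex $a'$ of the bucket with $a'\to a$ in some $E\in\mathcal C$. Since $a,c$ are linked in $E$, the vertices $a',c$ share a block of $cl(a,c)=cl(a',c)$. They are therefore adjacent, and they are incomparable.

(v) Otherwise (iii) puts both $p$ and $q$ in $blk_D(w,cl(p,q))$, contrary to (i).

(vi) An added edge $a\leftrightarrow b$ joins a linked pair. An added edge $a\to b$ has $a\in an_D(b)$, and so $a\in blk_D(b,cl(b))$ by (iii). Now apply (ii). ∎

**Lemma 2.** *Let $a_0\ne f$, $a_0\preceq f$ and $f\in blk_D(a_0,cl(f))$. Suppose that a path of locked pairs starts at $a_0$ and stays in $cl(f)$ until its last vertex $c\notin cl(f)$. Then $c$ is locked with $f$.*

*Proof.* The path lies in one district of $cl(f,c)$, so $f$ and $c$ are adjacent by Lemma 1(i). We have $c\not\preceq f$. The predecessor $a$ of $c$ satisfies $a\preceq f$ and $a\not\preceq c$, so $f\not\preceq c$. ∎

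### B.1 Proof of Theorem 1(a)

By Lemma 1(iv), a component with at least two vertices is a union of buckets. Call the remaining buckets *free*. These components and the free buckets partition $V$ into *units*.

**Step 1: remove confounding between units.** Starting from $G=D$, we modify a structure $G$ that generates $P$ while keeping two properties.

- **(G1)** If $p\to w$ in $G$, then $p\in blk_D(w,cl(w))$. If moreover $p,w$ share a bucket, then $p\to w$ in $D$.
- **(G2)** If $a\leftrightarrow b$ in $G$, then $a,b$ are linked in $D$.

These properties imply that $G$ is acyclic and that closed sets are ancestral in $G$. On a closed set, each district or block of $G$ is contained in the corresponding one of $D$.

Call an edge $a\leftrightarrow f$ of $G$ *crossing* if its ends lie in different units. Its ends are adjacent and not locked, so we may assume $a\preceq f$. Let $\Delta$ be the unit of $a$. Then $\Delta\subseteq cl(f)$. This is clear if $\Delta$ is a bucket. If $\Delta$ is a component not contained in $cl(f)$, Lemma 2 would put $f$ in $\Delta$. Since $\Delta$ is a union of buckets and omits $f$, we obtain
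$$cl(\Delta)\subseteq cl(f)\setminus\{f\}.\tag{2}$$

Order the units by increasing size of their closures. Let $\Delta$ be the first unit that meets a crossing edge, and put $Z=cl(\Delta)$. By this choice, (2) holds for the outer end $f$ of every crossing edge at $\Delta$. Hence $\Delta$ is a union of $G$-districts of $Z$.

Take one such district $\Gamma$, with block $H$. Let $U$ be the vector of latents with a child in $\Gamma$, and $U'$ the vector of all other latents. Let $N$ be the set of children of $U$ outside $\Gamma$. Each $f\in N$ satisfies (2).

In the moral graph on $Z$ and the latents, every neighbour of $U$ lies in $H$ or in $U$. Hence $U$ is independent of $(O_Z,U')$ given $O_H$. Using a new uniform latent $U^*$, draw $\tilde U=h(O_H,U^*)$ from the conditional law of $U$ given $O_H$. Then $(O_Z,U',\tilde U)$ has the law of $(O_Z,U',U)$.

Let the vertices of $N$ use $\tilde U$ in place of $U$. This preserves $P$. Graphically, they lose their parents in $U$ and gain the parents $H$ and $U^*$.

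By (2), $H$ lay in the old block $blk_G(f,cl(f))$ of each $f\in N$, and $H$ does not meet the bucket of $f$. Any $f,f'\in N$ were joined through $\Gamma$ inside $cl(f,f')$. So (G1) and (G2) persist. New crossing edges meet only later units. After treating every district in $\Delta$, and then the later units in turn, we are left with no crossing edge.

**Step 2: reorient the free buckets.** Fix a topological order of $D'$. Let $S$ be a free bucket and $Z=cl(S)$. Its latents have no children outside $S$. We may therefore regenerate $O_S$ from its conditional law given $O_{Z\setminus S}$, using fresh noise, without changing $P$.

We do this one vertex at a time. For $w\in S$, let $Z_w$ consist of $Z\setminus S$, the vertex $w$, and the earlier vertices of $S$. This set is ancestral in $D'$, and $w$ is childless in it. Since $P$ obeys the d-separations of $D'$, F1 shows that $w$ needs only private noise and the parents $blk_{D'}(w,Z_w)\setminus\{w\}$.

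After all free buckets have been treated, $G$ is acyclic, generates $P$, and has three properties.

- **(S1)** If $p\to w$ in $G$, then $p,w$ are adjacent and $p\preceq w$.
- **(S2)** If $a\leftrightarrow b$ in $G$, then $a,b$ are linked in $D'$.
- **(S3)** If $p\in an_G(v)$, then $(v,p)$ is not clean in $D'$.

Property (S1) follows from (G1), the construction above and Lemma 1(i).

For (S2), the vertices $a,b$ lie in one component and are linked in $D$. Neither $(a,b)$ nor $(b,a)$ is in $T(D)$, so neither is in $T(D')$. Lemma 1(iii) gives the claim.

For (S3), suppose that $(v,p)$ is clean in $D'$. Then $v\preceq p$, so the directed $G$-path from $p$ to $v$ stays in one bucket. If that bucket is free, the path follows the order of $D'$, which is impossible. Otherwise the path belongs to $D$ by (G1). But $(v,p)\in T(D')\subseteq T(D)$, so $D$ would have a cycle.

**Step 3: recompute the forbidden inputs.** For $v\in V$, let $J(v)$ be the smallest set that contains $v$ and contains every $G$-parent of its members that lies outside $an_{D'}(v)$. We claim that
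$$J(v)\subseteq dis_{D'}(v,cl(v)),\qquad pa_G(J(v))\subseteq blk_{D'}(v,cl(v)).\tag{3}$$

Suppose that $w\in J(v)$ lies in this district and that $p\to w$ in $G$. By (S1), (S3) and Lemma 1(iii),
$$p\in blk_{D'}(w,cl(w))\subseteq blk_{D'}(v,cl(v)).$$
Hence $p,v$ are adjacent. If $p\notin an_{D'}(v)$, then $(p,v)$ is not clean in $D'$. Neither is $(v,p)$, by (S3). So $p,v$ are linked in $D'$, and $p$ lies in the district. This proves (3) by induction.

Form $D''$ by adding to $D'$, for each $v$, edges into $v$ from $pa_G(J(v))\setminus J(v)$ and from every latent of $G$ with a child in $J(v)$. The new observed parents lie in $an_{D'}(v)$, so $D''$ has the causal relations of $D'$. Each $v$ can now evaluate the $G$-equations of all vertices in $J(v)$. Therefore $D''$ generates $P$.

Let $Z$ be closed. A new edge $v_1\leftrightarrow v_2$ inside $Z$ comes from vertices $w_i\in J(v_i)$ with $w_1=w_2$ or $w_1\leftrightarrow w_2$ in $G$. By (3) and (S2), $v_1$ and $v_2$ already lay in one $D'$-district of $Z$. By (3), the new directed edges enlarge no block. Thus $D''$ has the districts and blocks of $D'$ on every closed set. By Lemma 1(ii) it belongs to $\mathcal C$. It explains $P$ and has the MAG and signature of $D'$. ∎

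### B.2 Proof of Theorem 1(b)

We first locate the switch and the witness.

**Lemma 3.** *Let $a,c$ be locked and let $M$ be a MAG in $\mathcal C$. There are non-adjacent vertices $p,p'$ such that $Z=cl(p,p')$ contains $c$ but not $a$. Moreover, some path between $p$ and $p'$ is a collider path in every MAG of $\mathcal C$, lies inside $Z\cup an_M(a)$, and does not lie inside $Z$.*

*Proof.* Add $a\to c$ to $M$. The result $M^+$ is acyclic because $c\not\preceq a$. It is not in $\mathcal C$ because $a\not\preceq c$. By Lemma 1(ii), some non-adjacent pair $p,p'$ becomes adjacent. If $c\notin Z$, then $Z$ is ancestral in $M^+$ with unchanged blocks, which contradicts Lemma 1(i). So $c\in Z$.

The set $Z^*=Z\cup an_M(a)$ is ancestral in $M$ and in $M^+$. It has the same blocks in both, because $M$ contains $a\leftrightarrow c$. So $M$ has a collider path between $p$ and $p'$ inside $Z^*$, and F3 applies to a shortest one. By Lemma 1(i) this path leaves $Z$. Hence $Z^*\ne Z$, and $a\notin Z$. ∎

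**Lemma 4.** *Let $D,D'\in\mathcal C$ with $D=\bar D$ and $T(D')\not\subseteq T(D)$. There are distinct vertices $a,f,c$ and a path in $D$,*
$$u=q_0\;*\!\!\to q_1\leftrightarrow\dots\leftrightarrow q_m\leftrightarrow r_0\to\dots\to r_k=a\qquad(m,k\ge0),\tag{4}$$
*with the following properties. Here $A=an_{D'}(f)$ and $B=an_{D'}(u,c)$, and for $m=0$ the first edge is $u\;*\!\!\to r_0$.*

*(i) We have $a\preceq f$, and $c$ is locked with both $a$ and $f$. The structure $D$ contains $a\leftrightarrow c$ and $f\;*\!\!\to a$.*

*(ii) We have $a\in A\setminus dis_{D'}(f,A)$ and $c\notin A$.*

*(iii) The set $B$ contains every $q_j$ and no $r_i$. In $D'$, the vertex $c$ is childless in $B$, and $u\notin blk_{D'}(c,B)$.*

*Proof.* **Choice of $a$, $f$ and $c$.** Take $(a_0,f)\in T(D')\setminus T(D)$. By Lemma 1(iii), $f\in blk_D(a_0,cl(f))$. The component of $a_0$ contains a vertex locked with $f$, so it is not contained in $cl(f)$. Follow a path of locked pairs from $a_0$ until it first leaves $cl(f)$, and let $a$ be its last vertex inside.

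In both $D$ and $D'$, the vertices $a$ and $a_0$ lie in one district of $cl(f)$. So $a\ne f$, and $a,f$ are adjacent but not linked in $D'$.

We claim that $(a,f)$ is clean in $D'$ but not in $D$. This is given if $a=a_0$. Otherwise each of $a,a_0$ is locked with a vertex of $cl(f)$, so $f\not\preceq a$ and $f\not\preceq a_0$. Lemma 1(iii) then makes $(a,f)$ clean in $D'$. It also makes $a_0,f$ linked in $D$, and hence $a,f$ linked in $D$. This proves the claim. By saturation, $D$ contains $f\;*\!\!\to a$.

Let $L$ be the non-empty set of vertices outside $cl(f)$ that are locked with $a$. By Lemma 2, each is locked with $f$. Choose $c\in L$ with no proper $D'$-descendant in $L$. Properties (i) and (ii) now hold.

**Choice of the path.** Apply Lemma 3 to $a$, $c$ and the MAG $M$ of $D$, which is contained in $D$. By Lemma 1(i), one endpoint $p_0$ of the resulting path lies outside $blk_{D'}(c,Z)$. Let $p_0,\dots,p_l$ be the maximal initial segment inside $Z$, and let $r_0$ be the next vertex. Continue by a directed path $r_0\to\dots\to r_k=a$ of $M$, which avoids $Z$. Every $r_i$ is incomparable with $c$, because $r_i\notin Z$ and $r_i\preceq a$.

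The path of Lemma 3 is also a collider path in the MAG of $D'$. By Lemma 1(vi), the vertices $p_1,\dots,p_l$, if any, lie in one $D'$-district of $Z$ whose block contains $p_0$. Therefore
$$p_j\notin dis_{D'}(c,Z)\qquad(0\le j\le l).\tag{5}$$
We obtain (4), after renumbering, as a final segment of $(p_0,\dots,p_l,r_0,\dots,r_k)$.

*Case 1: some $r_i$ is not adjacent to $c$.* Start at the last such vertex $u$, with $m=0$. Then $c$ is childless in $B$, and non-adjacency gives $u\notin blk_{D'}(c,B)$. Each later vertex is locked with $c$. If it belonged to $B$, it would be a $D'$-ancestor of $u$ and so lie in the bucket of $u$. Lemma 1(iv) would then make $u$ adjacent to $c$. So (iii) holds.

*Case 2: every $r_i$ is locked with $c$.* If all $p_j$ lie in $an_{D'}(c)$, take $u=p_0$. Then $B=an_{D'}(c)\subseteq Z$, and (iii) holds.

Otherwise let $u=p_j$ be the last of these vertices outside $an_{D'}(c)$. Suppose that $c\in an_{D'}(u)$. Then $p_{j+1},\dots,p_l$, $r_0$ and $c$ all lie in $cl(u,a)$. Since $D$ contains $r_0\leftrightarrow c\leftrightarrow a$, we get $u\in blk_D(a,cl(u,a))$. So $u,a$ are adjacent. We have $a\not\preceq u$ because $a\notin Z$. We have $u\not\preceq f$ because $c\not\preceq f$, and hence also $u\not\preceq a$. Thus $u\in L$, contrary to the choice of $c$.

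So $u$ and $c$ are both childless in $B\subseteq Z$. By (5) they lie in different districts, and (iii) follows. ∎

We now prove Theorem 1(b). Assume $D=\bar D$, and call $D'\in\mathcal C$ *bad* if $T(D')\not\subseteq T(D)$. Lemma 4 assigns to each bad $D'$ a configuration, consisting of $a,f,c$ and a path (4). Only finitely many configurations occur.

**The distribution.** For each configuration take Bernoulli$(\varepsilon)$ bits $\kappa,\pi,s_0,\dots,s_m$, with all bits independent. Attach $\kappa$ to $a\leftrightarrow c$, attach $\pi$ to $f\;*\!\!\to a$, and attach $s_j$ to the edge of (4) that follows $q_j$. A bit on a bidirected edge is stored in its latent. A bit on a directed edge is private noise of the tail. The vertices report the following coordinates.

| Vertex | Coordinates |
|---|---|
| $c$ | $\kappa$ |
| $f$ | $\pi$ |
| $u$ | $s_0$ |
| $q_j$, $1\le j\le m$ | $s_{j-1}\oplus s_j$ |
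| $r_i$, $0\le i\le k$ | $s_m$ |
| $a$, in addition | $\kappa\oplus\pi$ and $\kappa s_m$ |

Let $O_v$ be the list of all coordinates assigned to $v$, over all roles and configurations. Then $D$ generates the law $P_\varepsilon$ of $O$.

We show that no bad $D'$ generates $P_\varepsilon$ when $\varepsilon$ is small. The constants in $\mathcal O(\varepsilon)$ depend only on $|V|$ and the total number of bits. An event is *likely* if its probability is $1-\mathcal O(\varepsilon)$. Two laws are *close* if their total variation distance is $\mathcal O(\varepsilon)$.

Fix a bad $D'$ with its configuration and its sets $A,B$. Note that $f\notin B$, since $a\in an_{D'}(f)$ and $a\notin B$. Let $x^\kappa,x^\pi,x^s,x^{s\kappa}$ be the values of $O$ when exactly the indicated bits of this configuration equal one, where $s$ stands for all of $s_0,\dots,s_m$. All other bits, of every configuration, are zero. We need two properties of $P_\varepsilon$.

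- **(P1)** For $x\in\{x^\kappa,x^s,x^{s\kappa}\}$, the event $O=x$ is likely given $O_B=x_B$. The event $O=x^\kappa$ is also likely given $O_A=x^\kappa_A$.
- **(P2)** Let $S\subseteq A\setminus\{f\}$. If $a\notin S$, the event $O_S=x^\kappa_S$ is likely. If $a\in S$, it has probability $2\varepsilon(1+\mathcal O(\varepsilon))$, and given this event $O=x^\pi$ has probability $\frac12+\mathcal O(\varepsilon)$.

For (P1), each conditioning event forces the indicated bits to equal one, and independently the remaining bits are likely to vanish. For (P2), $x^\kappa_S$ is zero when $a\notin S$. When $a\in S$, the event contains $\{O\in\{x^\kappa,x^\pi\}\}$ and is contained in $\{\kappa\ne\pi\}$.

**Events in the competing model.** Suppose that $D'$ generates $P_\varepsilon$, with functions $g_v$ and a product law $\mu$ on its latents. All graphical terms now refer to $D'$.

Let $E_S(x)$ be the event that every $v\in S$ outputs $x_v$ when it is given the parent values $x_{pa(v)}$. This event involves only latents with a child in $S$, and it depends only on the restriction of $x$ to $S\cup pa(S)$. For ancestral $S$ it equals $\{O_S=x_S\}$.

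Put $\Phi=dis_{D'}(f,A)$ and $\Gamma=dis_{D'}(c,B)$. Let $W$ be the set of latents with a child in $\Phi$, and $\Sigma$ the set of latents with a child in $B\setminus\Gamma$. No latent in $W$ has a child in $A\setminus\Phi$, and no latent in $\Sigma$ has a child in $\Gamma$.

On $B$, turning on $s$ changes only $u$, turning on $\kappa$ changes only $c$, and $\pi$ changes nothing. By Lemma 4(iii), we may therefore define
$$\sigma=E_{B\setminus\Gamma}(x^s)=E_{B\setminus\Gamma}(x^{s\kappa}),$$
$$\beta_0=E_\Gamma(0)=E_\Gamma(x^\pi)=E_\Gamma(x^s),\qquad \beta_1=E_\Gamma(x^\kappa)=E_\Gamma(x^{s\kappa}).$$
The event $\sigma$ involves only $\Sigma$, while $\beta_0$ and $\beta_1$ do not involve $\Sigma$. Moreover,
$$\sigma\cap\beta_0=\{O_B=x^s_B\},\qquad\sigma\cap\beta_1=\{O_B=x^{s\kappa}_B\}.$$

Draw three independent latent vectors,
$$\omega\sim\mu(\cdot\mid O=x^\kappa),\qquad\eta\sim\mu,\qquad\xi\sim\mu(\cdot\mid\sigma).$$
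Obtain $\omega'$ from $\omega$ by taking the $W$-coordinates from $\eta$. Obtain $t,t',\eta'$ from $\omega,\omega',\eta$, respectively, by taking the $\Sigma$-coordinates from $\xi$. Since $\mu$ is a product law, each of these vectors has a law absolutely continuous with respect to $\mu$. The vector $t'$ agrees with $t$ outside $W$, and with $\eta'$ on $W$.

*Claim 1: $O_B(t')=x^s_B$ with probability at least $\frac12-\mathcal O(\varepsilon)$.*

We first show that $\psi=E_{\Phi\setminus\{f\}}(x^\kappa)$ is likely under $\mu$. List $A\setminus\{f\}$ in topological order. For each initial segment $S$,
$$\mu(O_S=x^\kappa_S)=\mu\big(E_{S\cap\Phi}(x^\kappa)\big)\,\mu\big(E_{S\setminus\Phi}(x^\kappa)\big).$$
The first factor changes only when a vertex of $\Phi$ is appended, and then the second does not change. That vertex is not $a$, so by (P2) the first factor is multiplied by $1-\mathcal O(\varepsilon)$. Hence $\psi$ is likely.

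Put $\alpha=E_{A\setminus\Phi}(x^\kappa)$, which does not involve $W$. By (P1), the law of $\omega$ is close to $\mu(\cdot\mid\alpha\cap E_\Phi(x^\kappa))$. Resampling $W$ shows that the law of $\omega'$ is close to $\mu(\cdot\mid\alpha)$. This is close to $\mu(\cdot\mid\alpha\cap\psi)$, because $\psi$ is likely and independent of $\alpha$.

The event $\alpha\cap\psi$ says that $O$ agrees with $x^\kappa$ on $A\setminus\{f\}$. By (P2), $O(\omega')=x^\pi$ with probability $\frac12+\mathcal O(\varepsilon)$. In that case $\omega'\in\beta_0$, and so $t'\in\sigma\cap\beta_0$.

*Claim 2: $O(t)=x^{s\kappa}$ is likely.*

By (P1), the law of $\omega$ is close to $\mu(\cdot\mid\beta_1\cap E_{B\setminus\Gamma}(x^\kappa))$. The second of these events involves only $\Sigma$. So the law of $t$ is close to $\mu(\cdot\mid\beta_1\cap\sigma)$, and (P1) gives the claim.

*Claim 3: $O(\eta')=x^s$ is likely.*

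The law of $\eta'$ is $\mu(\cdot\mid\sigma)$. The event $\beta_0$ is independent of $\sigma$ and contains the likely event $O=0$. So this law is close to $\mu(\cdot\mid\sigma\cap\beta_0)$, and (P1) gives the claim.

**The contradiction.** For small $\varepsilon$, the events of all three claims occur together with positive probability. Suppose that they do, and put $Q=an_{D'}(a)\subseteq A$.

Since $t'$ agrees with $t$ outside $W$, Claim 2 gives $t'\in E_{Q\setminus\Phi}(x^{s\kappa})$. Since $t'$ agrees with $\eta'$ on $W$, Claim 3 gives $t'\in E_{Q\cap\Phi}(x^s)$.

The values $x^s$ and $x^{s\kappa}$ differ only at $a$ and $c$. By Lemma 4(ii), neither vertex belongs to $Q\cap\Phi$ or is a parent of it. So $E_{Q\cap\Phi}(x^s)=E_{Q\cap\Phi}(x^{s\kappa})$, and therefore $O_Q(t')=x^{s\kappa}_Q$.

Thus at $t'$ the vertex $a$ reports $\kappa s_m=1$. By Claim 1, the vertex $c$ reports $\kappa=0$. This combination has probability zero under $P_\varepsilon$, which contradicts absolute continuity.

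**Faithfulness and stability.** Fix such an $\varepsilon$, and finite state spaces of size at least two that contain the values of $O$.

The distributions on these spaces generated by a given structure form a compact set, by the following argument of Rosset et al. (2018). The observed law is an average of its conditional laws given one latent. By Carathéodory's theorem, that latent can be given at most as many values as there are observed configurations. Treat each latent in this way. There are then finitely many choices of functions, and the latent probabilities range over a compact set.

After merging latents with the same children, there are finitely many structures. Hence some neighbourhood of $P_\varepsilon$ contains no distribution generated by a bad structure. Finally, $P_\varepsilon$ is a margin of a finite Bayesian network on $D$. By F4, an arbitrarily small perturbation of its tables makes it strictly positive and faithful. Its observed margin is the required $P$. ∎

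### B.3 Proofs of Corollary 1 and Proposition 1

Parts (i) and (ii) of the corollary follow from the two parts of Theorem 1, because $\bar D$ has the MAG and signature of $D$. Part (iii) follows from (ii).

For the proposition, let $M^+$ be the enlarged structure. If it has no new adjacency, it belongs to $\mathcal C$ by Lemma 1(ii). Its MAG is $M$, and $T(M^+)\subseteq T(D)$ by construction.

Conversely, let $D'$ have MAG $M$ and satisfy $T(D')\subseteq T(D)$. Every pair that received a latent is then linked in $D'$. So all edges of $M^+$ occur in the saturation of $D'$, and $M^+$ has no new adjacency. ∎

### B.4 Proof of Theorem 2

By Theorem 1(a), it suffices to show that all members of $\mathcal C$ have the same signature. If they do not, Lemma 4 applies to some $D=\bar D$ and $D'$. The vertices $a,f,c$ then form a triangle of the PAG with exactly two bidirected edges. This settles the first case.

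Suppose that $|V|\le4$. By Lemma 4(iii), $u$ differs from $c$ and is not adjacent to it. Since $a,f\notin B$, we have $V=\{u,a,f,c\}$. The path (4) is thus $u\;*\!\!\to a$ or $u\;*\!\!\to f\to a$.

In the first case, $u$ and $f$ both lie in $blk_D(a,cl(u,f))$. In the second, $a$ and $f$ share a bucket, and $f$ is a $D'$-ancestor of neither $u$ nor $a$. So $u$ and $a$ both lie in $blk_{D'}(f,cl(u,a))$. In either case $u$ is adjacent to both $a$ and $f$.

Hence $\{u,c\}$ is the only non-adjacent pair. But Lemma 3, with $a$ and $c$ exchanged, gives a non-adjacent pair whose closure omits $c$. This is a contradiction. ∎

### B.5 Proof of Theorem 3

Let $D$ be a MAG with an arrowhead at $X$ on the edge to $F$, and take $P$ from Theorem 1(b). Since $(X,F)\notin T(D)$, this pair is clean in no explanation of $P$.

Write the path as $(F,v_0,\dots,v_l)$, with $v_0=X$ and $v_l=Y$. In any explanation, Lemma 1(v) makes $(v_0,v_1)$ clean. Then $(v_1,v_0)$ is not clean, so the same lemma makes $(v_1,v_2)$ clean, and so on. Hence $X$ is a cause of $Y$. ∎

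### B.6 Proof of Proposition 2

Put $S=\{K,X_1,\dots,X_n\}$. The non-adjacent pairs of $D_n$ are $\{K,C\}$, separated by $\emptyset$, and $\{X_i,X_j\}$ with $|i-j|\ge2$, separated by the rest of $S$.

For any $j$, orient the chain away from $X_j$ and replace $K\to X_j$ by $K\leftrightarrow X_j$. By F1, the same adjacencies and separations hold, so the new structure is equivalent by F2. In it, $X_j$, $K$ and $C$ have no observed causes. Hence there is no definite cause.

These structures also show that the $X_i$ share a bucket. Lemma 1(i) gives $X_i\notin cl(K,C)$ and $C\notin cl(X_1,X_3)$. So $cl(K,C)=\{K,C\}$, $cl(X_i)=S$, and every $X_i$ is locked with $C$.

It follows that $D_n$ is its own saturation, with signature $\{(X_i,X_{i+1}):i<n\}$. Take the distribution of Theorem 1(b), or a nearby one explained by $D_n$. In no explanation is $(X_2,X_1)$ clean. As in B.5, $(X_i,X_{i+1})$ is then clean for every $i\ge2$. ∎

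### B.7 Proof of Proposition 3

Consider an explanation with latent law $\mu$. By B.6, $K$ and $C$ have no observed parents and no common latent, and $S$ is ancestral. Let $\Lambda$ be the set of latents of $K$.

Suppose that $(X_2,X_1)$ is clean. Let $W$ be the set of latents with a child in the district of $X_1$ in $S$. This district contains neither $X_2$ nor $X_3$. Also, $X_1$ is childless in $S$, and $X_3$ is not its parent. Therefore
$$X_1=g(K,X_2,W),\qquad X_2=h(K,\text{latents outside }W).\tag{6}$$
The set $\Lambda$ is contained in $W$ or disjoint from it, according to whether $K$ is in the district. In both cases, $W$ is independent of the other latents given $K$.

Draw $\omega\sim\mu(\cdot\mid K=0)$. Obtain $\omega^*$ by redrawing the $\Lambda$-coordinates independently, conditionally on $K=1$. Then $\omega^*\sim\mu(\cdot\mid K=1)$ and $C(\omega^*)=C(\omega)$. So $\hat C=X_2(\omega^*)$ differs from $C(\omega)$ with probability $P(X_2\ne C\mid K=1)$.

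By (6), the pair $(X_2(\omega),\hat C)$ is independent of the $W$-coordinates of $\omega$. Hence $X_1(\omega)$ is independent of $\hat C$ given $X_2(\omega)$. Evaluating $X_1,X_2,C$ at $\omega$, we obtain
$$|\mathrm{Cov}(X_1,C\mid X_2=x)|=|\mathrm{Cov}(X_1,C-\hat C\mid X_2=x)|\le\Pr(C\ne\hat C\mid X_2=x).$$
Averaging over $x$ contradicts (1).

So $(X_2,X_1)$ is not clean, and Lemma 1(v) makes $(X_2,X_3)$ clean. In particular, $X_2$ is a cause of $X_3$. By symmetry, (6) now holds with $X_3$ in place of $X_1$. Thus $X_3=g(K,X_2,W)$ with $W$ independent of $X_2$ given $K$. Since $K$ is not an effect of $X_2$, the adjustment formula follows. ∎

## References

Ali, R. A., Richardson, T. S. and Spirtes, P. (2009). Markov equivalence for ancestral graphs. *Annals of Statistics* 37.

Ansanelli, M. M., Wolfe, E. and Spekkens, R. W. (2025). The observational partial order of causal structures with latent variables. arXiv:2502.07891.

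Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. *Physics* 1.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43.

Fang, Z., Liu, Y., Geng, Z., Zhu, S. and He, Y. (2022). A local method for identifying causal relations under Markov equivalence. *Artificial Intelligence* 305. arXiv:2102.12685.

Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I. and Spekkens, R. W. (2021). Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *UAI*.

Fritz, T. (2012). Beyond Bell's theorem: correlation scenarios. *New Journal of Physics* 14.

Henson, J., Lal, R. and Pusey, M. F. (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics* 16.

Jaber, A., Zhang, J. and Bareinboim, E. (2018). Causal identification under Markov equivalence. *UAI*.

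Li, Z., Liu, Z., Xie, F., Zhang, H., Liu, C. and Geng, Z. (2025). Local identifying causal relations in the presence of latent variables. *ICML*.

Maathuis, M. H. and Colombo, D. (2015). A generalized back-door criterion. *Annals of Statistics* 43.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Mooij, J. M. and Claassen, T. (2020). Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*.

Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30.

Richardson, T. S. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.

Rosset, D., Gisin, N. and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18.

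Roumpelaki, A., Borboudakis, G., Triantafillou, S. and Tsamardinos, I. (2016). Marginal causal consistency in constraint-based causal learning. *UAI Workshop on Causation: Foundation to Application*.

Sachs, M. C., Gabriel, E. E., Evans, R. J. and Sjölander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

Spirtes, P. and Richardson, T. S. (1997). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Wolfe, E., Spekkens, R. W. and Fritz, T. (2019). The inflation technique for causal inference with latent variables. *Journal of Causal Inference* 7.

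Wood, C. J. and Spekkens, R. W. (2015). The lesson of causal discovery algorithms for quantum correlations. *New Journal of Physics* 17.

Zhang, J. (2006). *Causal Inference and Reasoning in Causally Insufficient Systems*. PhD thesis, Carnegie Mellon University.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.

Zhao, H., Zheng, Z. and Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. *Science in China Series A* 48.
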